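# Stability versus Differential Privacy of Fair Gibbs Classifiers: Optimal Rates in the Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether fairness keeps algorithmic stability and differential privacy equally expensive. Oneto, Donini, Pontil, and Shawe-Taylor obtained the same constant for the stability of their fair Gibbs posterior and for the privacy of one draw from it. We ask whether this coincidence persists when there are $k$ groups and the posterior must compete with the best Gibbs classifier over $N$ hypotheses. Let every group have at least $m$ positive examples, and let $\alpha$ be the allowed excess in penalized empirical risk. In units of $1/(\alpha m)$, we show that the optimal stability is $\Theta(\ln N)$, whereas for small $\alpha$ the optimal pure privacy level is

$$\Theta\big(\ln N+\min\{k,\sqrt k\,\ln N\}\big).$$

The coincidence therefore lasts up to about $\ln N$ groups, and there is a second transition at $\ln^2N$ groups. We also determine the rate under approximate privacy. One posterior, obtained by randomizing the fairness multipliers, attains all these rates. The lower bound holds even if all labels, all group memberships, and all data outside one group are public.

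*Keywords:* Algorithmic Fairness, Gibbs Classifier, Distribution Stability, Differential Privacy, Exponential Mechanism, Minimax Rates

## 1. Introduction

Randomization is particularly useful in fair classification. The disparities of different classifiers can cancel in a mixture, so a Gibbs classifier may be much fairer than any classifier in its support [2, 3]. Randomization also provides Algorithmic Stability (AS) [4] and Differential Privacy (DP) [5].

Oneto et al. [1] combined these uses in one posterior, which weights each hypothesis exponentially in its empirical risk plus $\lambda$ times its unfairness. For two groups and inverse temperature $\gamma$, their Theorem 5 bounds the stability of the Gibbs classifier by

$$\frac{2\gamma}{n}+\frac{2\gamma\lambda}{\min[n_{1,+},n_{2,+}]},$$

and their Theorem 8 gives the same expression for the privacy of one draw. They describe the passage to more groups as a technical matter.

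Their posterior penalizes the unfairness of each hypothesis separately. As a result, it can remain far from the best Gibbs classifier under their own definition of Gibbs fairness (see Section 2). This raises the question we answer here: *for a posterior that competes with the best Gibbs classifier, is one private draw still as cheap as stability?*

For small excess error, it is as cheap exactly when the number of groups is $O(\ln N)$. Beyond that point the ratio of the two costs grows like $k/\ln N$, and eventually like $\sqrt k$.

The closest algorithms release a whole mixture, which is more than we require. The fair learner of Jagielski et al. [7] and the bilinear saddle-point method of González et al. [8] satisfy approximate DP, with a privacy error that decays as the inverse square root of the sample size. Under pure DP, one can run the exponential mechanism [6] over sparse mixtures, as in [9]. With Carathéodory's theorem this costs $O(k\ln N)$ in the units of the abstract. We improve that cost to the optimal one for a single draw. Our lower bound also applies to algorithms that release a mixture, since one can sample from their output.

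Three other lines of work are related. First, for unconstrained selection, the trade-off between accuracy and smoothness is studied by Epasto et al. [13]. Second, stability and privacy are known to differ in other tasks, including prediction [12] and sampling from an unknown distribution [11]. Those results do not give the dependence on the number of constraints. Third, query release is a special zero-sum game [25], for which Fitzsimons [10] recently proved that $O(\ln N\ln k/(\epsilon\alpha^2))$ examples suffice under pure DP. We show that the fairness game can require $\Omega(\ln^{3/2}N/(\epsilon\alpha^2))$ examples per group, even for one draw.

Our constructions use several earlier ideas. The multipliers are drawn by a regularized exponential mechanism in the sense of Gopi et al. [15], although their privacy theorem is not sharp enough here. Regularizing both players to obtain stability appears in Zhou and Bassily [14]. The last step of our lower bound is a group-privacy argument of the kind used in [11, 16]. The new ingredients are a concentration inequality for the random multipliers and a construction in which fairness forces the learner to disclose individual records.

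Section 2 defines the problem, Section 3 presents the results, and Section 4 discusses their scope. Appendix A states the published results we use, and Appendix B contains the proofs. Table 1 lists the main symbols.

*Table 1: Symbols.*

| Symbol | Description |
|---|---|
| $k$ | Number of groups |
| $m$ | Lower bound on the number of positive examples in each group |
| $N$, $L$ | Upper bound on the size of $\mathcal H$, and $L=\ln N$ |
| $\alpha$ | Allowed excess in the objective |
| $\beta$, $(\epsilon,\delta)$ | AS and DP parameters |
| $\Lambda$ | $\min\{L,\ln(1/\delta)\}$, equal to $L$ when $\delta=0$ |

## 2. Preliminaries

An example is $z=(x,s,y)\in\mathcal X\times[k]\times\{\pm1\}$, where $s$ is the group. Let $\mathcal D$ be the set of datasets of $n$ examples in which every group has at least $m$ positive examples. Two datasets in $\mathcal D$ are neighbors if they differ in one position.

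Let $\mathcal H$ be a class of at most $N$ binary classifiers, and let $\ell$ be the zero-one loss. We write $\widehat R_d(h)$ for the empirical risk and $\widehat R_{d,g}(h)$ for the error rate on the positive examples of group $g$. For a distribution $Q$ on $\mathcal H$, the corresponding quantities for the Gibbs classifier $G_Q$ are averages over $h\sim Q$. We measure the violation of equal opportunity by the largest gap, and set

$$\widehat F_d(G_Q)=\max_g\widehat R_{d,g}(G_Q)-\min_g\widehat R_{d,g}(G_Q),\qquad J_d(Q)=\frac1\lambda\widehat R_d(G_Q)+\widehat F_d(G_Q),\tag{1}$$

where $\lambda\ge1$. For $k=2$, this is the fairness measure in Eq. (20) of [1], and $\lambda J_d$ is their penalized risk evaluated at a Gibbs classifier. The function $J_d$ is convex and takes values in $[0,2]$.

**Definition 1.** A rule $d\mapsto Q_d$ is

- *$\alpha$-optimal* if $J_d(Q_d)\le\min_QJ_d(Q)+\alpha$ for every $d\in\mathcal D$;
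- *$\beta$-stable* if $|\mathbb E_{Q_d}\ell(h,z)-\mathbb E_{Q_{d'}}\ell(h,z)|\le\beta$ for all neighbors $d,d'$ and all $z$;
- *$(\epsilon,\delta)$-DP* if $Q_d(B)\le e^\epsilon Q_{d'}(B)+\delta$ for all neighbors $d,d'$ and all $B\subseteq\mathcal H$.

The second property is the replace-one form of the distribution stability in [1]. The third says that one draw from $Q_d$ is private. Let $\beta^*$ be the infimum of those $\beta$ for which every class of at most $N$ classifiers, on any input space, has an $\alpha$-optimal and $\beta$-stable rule. For a given $\delta$, define $\epsilon^*$ in the same way.

The posterior of [1] is not $\alpha$-optimal for any $\alpha<1/6$. To see this, take two groups and three classifiers of equal empirical risk whose signed gaps are $1$, $-1$, and $1/2$. At every temperature, that posterior weights the first two equally and gives the third weight at least $1/3$. Its gap is at least $1/6$, while the uniform mixture of the first two has gap zero.

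Our rates are expressed through

$$\Psi(t)=L+\min\{t,\sqrt{tL\Lambda}\},\qquad \kappa=\min\{k,L/\alpha^2\}.$$

Throughout, we assume

$$2\le k\le\sqrt N,\quad \frac1N\le\alpha\le\frac16,\quad n\ge2km,\quad 0\le\delta\le m^{-2},\quad \alpha m\ge C_0\Psi(\kappa),\tag{2}$$

where $C_0\ge1$ is a sufficiently large absolute constant. The last condition selects the range in which the rate $\Psi(\kappa)/(\alpha m)$ is at most a small constant. All constants in asymptotic notation are absolute, as is $C$.

## 3. Stable and Private Learning of Fair Gibbs Classifiers

The following theorem is our main result. Table 2 displays its first two parts for pure DP.

**Theorem 1.** *Under (2), the following hold.*

1. *$\beta^*=\Theta\big(L/(\alpha m)\big)$.*
2. *If $k\le L/\alpha^2$, then*
$$\epsilon^*=\Theta\left(\frac{L+\min\{k,\sqrt{kL\Lambda}\}}{\alpha m}\right),$$
*and one rule attains both this rate and the rate in part 1.*
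3. *If $\delta=0$, then without the restriction $k\le L/\alpha^2$,*
$$\frac{\Psi(\kappa)}{C\alpha m}\le\epsilon^*\le\frac{C\,\Psi(\kappa)\ln k}{\alpha m}.$$

*Table 2: Optimal rates for $\delta=0$ and $k\le L/\alpha^2$, up to constants.*

| Number of groups | $\alpha m\beta^*$ | $\alpha m\epsilon^*$ | $\epsilon^*/\beta^*$ |
|---|---|---|---|
| $k\le L$ | $L$ | $L$ | $1$ |
| $L\le k\le L^2$ | $L$ | $k$ | $k/L$ |
| $k\ge L^2$ | $L$ | $L\sqrt k$ | $\sqrt k$ |

Theorem 1 follows directly from Theorems 2–5 below.

### 3.1. An Accurate and Stable Posterior

Summarize $d$ by the table $a=a(d)$ with entries $a_{h,0}=\widehat R_d(h)/\lambda$ and $a_{h,g}=\widehat R_{d,g}(h)$. Neighbors satisfy $\|a(d)-a(d')\|_\infty\le1/m$ entrywise, including when the replacement changes a group or a label.

Let $\mathcal M$ be the product of two probability simplices on $[k]$. For $\mu=(\mu^+,\mu^-)\in\mathcal M$, put

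$$f_a(h,\mu)=a_{h,0}+\sum_{g=1}^k(\mu_g^+-\mu_g^-)a_{h,g},\qquad f_a(Q,\mu)=\mathbb E_{h\sim Q}f_a(h,\mu).$$

Then $J_d(Q)=\max_{\mu}f_a(Q,\mu)$. With $P$ uniform on $\mathcal H$, each multiplier defines a Boltzmann posterior and its free energy:

$$Q_{a,\mu}(h)\propto e^{-\gamma f_a(h,\mu)},\qquad \psi_a(\mu)=-\frac1\gamma\ln\mathbb E_{h\sim P}e^{-\gamma f_a(h,\mu)}.$$

Let $S(\mu)\in[0,2\ln k]$ be the sum of the Shannon entropies of $\mu^+$ and $\mu^-$. We draw the multiplier at random and define

$$\nu_a(d\mu)\propto e^{\tau[\psi_a(\mu)+S(\mu)/\eta]}\,d\mu,\qquad \bar Q_a=\mathbb E_{\mu\sim\nu_a}Q_{a,\mu},\qquad Q_d=(1-\omega)\bar Q_{a(d)}+\omega P.\tag{3}$$

Here $d\mu$ is Lebesgue measure on $\mathcal M$, and

$$\gamma=\frac{4L}\alpha,\qquad\tau=\frac{8k}\alpha,\qquad\eta=\frac{8\ln k}\alpha\le\gamma,\qquad\omega=\frac\alpha8.$$

**Theorem 2.** *The rule (3) is $\alpha$-optimal.*

The proof is in Appendix B.1. The stability and privacy bounds both rest on the next inequality, proved in Appendix B.2.

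**Lemma 1.** *Let $a$ and $\dot a$ be real tables with $\|\dot a\|_\infty\le1$, and let $X(\mu)=f_{\dot a}(Q_{a,\mu},\mu)$. For every $t\in\mathbb R$,*

$$\ln\mathbb E_{\nu_a}e^{t(X-\mathbb E_{\nu_a}X)}\le\frac{t^2}{2}\cdot\frac{11\gamma}{\tau}.$$

Using only the Lipschitz constant of $X$, as in [15], would give a variance proxy of order $\gamma^2\eta/\tau$. Lemma 1 also uses the curvature of $\psi_a$, in the spirit of the Brascamp–Lieb inequality [24]. In directions where $Q_{a,\mu}$ varies quickly, $\nu_a$ is correspondingly concentrated.

**Theorem 3.** *The rule (3) is $68L/(\alpha m)$-stable, and the same bound holds for the total variation distance between $Q_d$ and $Q_{d'}$. Conversely, $\beta^*\ge L/(24\alpha m)$.*

The proof is in Appendix B.3. The converse is the usual shattering argument (compare [12]), included for completeness.

### 3.2. The Privacy of One Draw

**Theorem 4.** *The rule (3) is simultaneously*

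- *(a) $(\epsilon,0)$-DP with $\epsilon=C(L+k)/(\alpha m)$;*
- *(b) $(\epsilon,\delta)$-DP with $\epsilon=C(L+\sqrt{kL\Lambda})/(\alpha m)$, provided this value is at most one;*
- *(c) $(\epsilon,0)$-DP with $\epsilon=CL^{3/2}\sqrt{\ln k}/(\alpha^2m)$.*

*In addition,*

- *(d) some $\alpha$-optimal rule is $(\epsilon,0)$-DP with $\epsilon=CL\ln k/(\alpha^3m)$.*

The proof is in Appendix B.4. Part (b) includes $\delta=0$, and part (d) is the sparsification argument of [9]. For pure DP, the four bounds combine to give $\alpha m\epsilon^*=O(\Psi(\min\{k,L\ln k/\alpha^2\}))$.

**Theorem 5.** *There is a class of at most $N$ classifiers, none of which uses the group attribute, for which every $\alpha$-optimal $(\epsilon,\delta)$-DP rule satisfies*

$$\epsilon\ge\frac{\Psi(\kappa)}{C\alpha m}.$$

*This holds even if privacy is required only for changes to the inputs $x$ of examples in group 1.*

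The proof is in Appendix B.5. In its simplest form, the private records are the columns of a random sign matrix. Some classifiers guess a row of the matrix. This lowers the objective, and it can be done privately because each record contributes only one entry to a row. Other classifiers guess a column, and thus a whole record. The public groups force the two kinds of guesses to agree on average. An accurate posterior must therefore guess columns well, which privacy forbids.

The overhead thus comes from constraints that are fixed and public, so it cannot be explained by the sensitivity of the fairness penalty alone. Taking $\delta=0$, $\alpha\le L^{-1/2}$, and $k=\lceil L/\alpha^2\rceil$ within (2) gives the bound $\epsilon m=\Omega(L^{3/2}/\alpha^2)$ announced in the introduction. It exceeds the query-release rate of [10] whenever $\ln k=o(\sqrt L)$.

## 4. Discussion and Conclusions

We determined when the equality of stability and privacy rates observed in [1] extends to near-optimal fair Gibbs classifiers. Under (2), the stability rate does not depend on the number of groups. The privacy rate matches it for $O(\ln N)$ groups and then passes through two further regimes.

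The upper bounds also give population guarantees. For an i.i.d. sample, Hoeffding's inequality and a union bound show the following with probability at least $1-\rho$. If $d\in\mathcal D$, then all entries of $a(d)$ are within $\Delta=\sqrt{\ln(2N(k+1)/\rho)/(2m)}$ of their population values. The population objective of (3) is then within $\alpha+6\Delta$ of its minimum.

As in [1], the fairness of a Gibbs classifier is an average over its draw, and privacy covers one draw. Our lower bounds concern the empirical objective and posteriors supported on $\mathcal H$. We treat the largest gap between groups, not the averaged gap of Eq. (9) in [1]. We have not optimized constants, and we make no claim about running time. For $k>L/\alpha^2$, a factor of at most $\ln k$ remains open under pure DP, and we have not determined the rate under approximate DP.

## Appendix A. Known Results

**Fact 1** (Prékopa [17]). If $\mathcal M$ is a convex body and $\Phi$ is concave on $\mathcal M\times\mathbb R$, then $\theta\mapsto\ln\int_{\mathcal M}e^{\Phi(\mu,\theta)}d\mu$ is concave.

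**Fact 2** (transportation lemma [18]). Suppose that $\ln\mathbb E_\nu e^{t(X-\mathbb E_\nu X)}\le\sigma^2t^2/2$ for all real $t$. Then $\operatorname{Var}_\nu X\le\sigma^2$, and $|\mathbb E_{\nu'}X-\mathbb E_\nu X|\le\sigma\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}$ for every $\nu'\ll\nu$.

**Fact 3** (Bobkov and Ledoux [19, Proposition 3.1]). Let $\nu\propto e^{-V}$ on an open convex set, where $V$ is $c$-strongly convex in some norm. If $\ln(d\nu'/d\nu)$ is smooth and $A$-Lipschitz in that norm, then $\mathrm{KL}(\nu'\|\nu)\le A^2/(2c)$.

**Fact 4** ([5, 6]). Sampling from $M$ candidates with weights $e^{-\gamma\cdot\mathrm{score}}$ has expected excess score at most $(\ln M)/\gamma$. It is $(2\gamma\Delta,0)$-DP if the scores have sensitivity $\Delta$. Also, for datasets joined by at most $j$ neighboring steps, an $(\epsilon,\delta)$-DP rule satisfies the DP inequality with parameters $(j\epsilon,\,je^{j\epsilon}\delta)$.

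**Fact 5** (Spencer [20]). For every $A\in[-1,1]^{T\times T}$ there is $\chi\in\{\pm1\}^T$ with $\|A\chi\|_\infty\le6\sqrt T$.

**Fact 6** (Vaaler [22]). The intersection of $[-1,1]^M$ with a $K$-dimensional linear subspace has $K$-dimensional volume at least $2^K$.

**Fact 7** (Urysohn, see [23]). For a convex body $\mathcal K\subset\mathbb R^K$ and a standard Gaussian vector $G$,

$$\mathbb E\max_{z\in\mathcal K}\langle z,G\rangle\ge\big(\operatorname{vol}\mathcal K/\operatorname{vol}B_2^K\big)^{1/K}\,\mathbb E\|G\|_2 .$$

## Appendix B. Proofs

### Appendix B.1. Proof of Theorem 2

We omit the subscript $a$. By the Gibbs variational formula, $\psi(\mu)=\min_Q\{f(Q,\mu)+\mathrm{KL}(Q\|P)/\gamma\}$, with minimizer $Q_\mu$. Hence

$$f(Q_\mu,\mu)\le\psi(\mu)\le\min_QJ_d(Q)+L/\gamma.\tag{B.1}$$

Fix $\mu^*\in\mathcal M$ and let $\mu_t=(1-t)\mu+t\mu^*$ for $t\in[0,1)$. The map $\mu\mapsto\mu_t$ sends $\mathcal M$ into itself and has Jacobian $(1-t)^{2k-2}$. Concavity gives $S(\mu_t)\ge S(\mu)-2t\ln k$. Changing variables in the normalizing integral of $\nu$ therefore yields

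$$1\ge(1-t)^{2k-2}\,e^{-2t\tau\ln k/\eta}\;\mathbb E_\nu e^{\tau[\psi(\mu_t)-\psi(\mu)]}.$$

Equality holds at $t=0$, where the derivative of $\psi(\mu_t)$ is $f(Q_\mu,\mu^*)-f(Q_\mu,\mu)$. Differentiating there gives

$$f(\bar Q,\mu^*)\le\mathbb E_\nu f(Q_\mu,\mu)+\frac{2k}\tau+\frac{2\ln k}\eta.$$

Maximizing over $\mu^*$ and using (B.1), we get $J_d(\bar Q)\le\min J_d+3\alpha/4$. Mixing with $P$ adds at most $2\omega=\alpha/4$. ∎

### Appendix B.2. Proof of Lemma 1

Let $\Phi(\mu,\theta)=\psi_{a+\theta\dot a}(\mu)+S(\mu)/\eta$ and $Z(\theta)=\int_{\mathcal M}e^{\tau\Phi(\mu,\theta)}d\mu$. We bound $Z(\theta)/Z(0)$ from both sides.

First, $\partial_\theta\Phi(\mu,0)=X(\mu)$. Moreover, $\partial_\theta^2\Phi$ equals $-\gamma$ times a variance of $f_{\dot a}(h,\mu)$, and $|f_{\dot a}|\le3$. Thus $\Phi(\mu,\theta)\ge\Phi(\mu,0)+\theta X(\mu)-\frac92\gamma\theta^2$, which gives

$$\ln\frac{Z(\theta)}{Z(0)}\ge\ln\mathbb E_{\nu_a}e^{\tau\theta X}-\frac92\tau\gamma\theta^2.\tag{B.2}$$

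Second, for each $h$ consider the function

$$(\mu,\theta)\mapsto f_{a+\theta\dot a}(h,\mu)+S(\mu)/\eta-\eta\theta^2.$$

Since the coordinates of $\mu$ sum to $2$, Cauchy–Schwarz gives $\sum_iv_i^2/\mu_i\ge\|v\|_1^2/2$. The second derivative of this function in a direction $(v,u)$ is therefore at most

$$2|u|\|v\|_1-\frac{\|v\|_1^2}{2\eta}-2\eta u^2\le0,$$

so the function is jointly concave. The map $(t_h)_h\mapsto-\gamma^{-1}\ln\mathbb E_Pe^{-\gamma t_h}$ is concave, is nondecreasing in each argument, and commutes with adding a constant. Hence $\Phi(\mu,\theta)-\eta\theta^2$ is jointly concave. By Fact 1, $\ln Z(\theta)-\tau\eta\theta^2$ is concave, and its tangent at zero gives

$$\ln\frac{Z(\theta)}{Z(0)}\le\tau\theta\,\mathbb E_{\nu_a}X+\tau\eta\theta^2.\tag{B.3}$$

Combine (B.2) and (B.3) with $\theta=t/\tau$, and use $9\gamma+2\eta\le11\gamma$. ∎

### Appendix B.3. Proof of Theorem 3

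*Upper bound.* For neighbors $d,d'$, let $\dot a=m(a(d')-a(d))$ and follow the path $a(d)+\theta\dot a$ for $0\le\theta\le1/m$. At any point of this path, with $\nu$, $Q_\mu$, and $X$ evaluated at that point,

$$\frac{d}{d\theta}\bar Q(h)=\mathbb E_\nu\Big[Q_\mu(h)\Big(\gamma\big(X-f_{\dot a}(h,\mu)\big)+\tau\big(X-\mathbb E_\nu X\big)\Big)\Big].\tag{B.4}$$

For $\varphi:\mathcal H\to[0,1]$, let $Y(\mu)=\mathbb E_{Q_\mu}\varphi$. Lemma 1 also applies to $Y$: take the direction whose column $0$ is $\varphi$ and whose other columns vanish. By Fact 2, both $X$ and $Y$ have variance at most $11\gamma/\tau$. Thus

$$\Big|\frac d{d\theta}\mathbb E_{\bar Q}\varphi\Big|\le6\gamma+\tau|\operatorname{Cov}_\nu(X,Y)|\le17\gamma.$$

Integrating gives the bound $17\gamma/m=68L/(\alpha m)$, and mixing with $P$ does not increase it.

*A convention for the lower bounds.* We specify exactly $m$ positive examples per group. Each is given a negative twin with the same input and group. The remaining $n-2km$ examples are negatives at an input where every classifier predicts $-1$. Every classifier then has empirical risk $km/n$, so only $\widehat F_d$ matters. Changing inputs one at a time never leaves $\mathcal D$.

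*Lower bound.* Let $q=\lfloor\log_2N\rfloor$, so that $L\le q\le2L$. Let $c=\lceil4\alpha m/q\rceil\le6\alpha m/q$, so that $cq\le m$. The classifier $\sigma\in\{\pm1\}^q$ predicts $o\sigma_p$ at the input $(p,o)\in[q]\times\{\pm1\}$.

For $\xi\in\{\pm1\}^q$, give group 1 exactly $c$ positive examples at each input $(p,\xi_p)$. Place all other positive examples at an input where every classifier predicts $+1$. The excess objective of $Q$ is then $(c/m)\sum_pQ\{\sigma_p\ne\xi_p\}$.

Flipping $\xi_p$ changes $2c$ examples. For a $\beta$-stable rule, the error probabilities at $p$ before and after the flip therefore sum to at least $1-2c\beta$. Averaging over uniform $\xi$ gives $\alpha\ge\frac{cq}{2m}(1-2c\beta)$. Since $cq\ge4\alpha m$, it follows that $\beta\ge1/(4c)\ge L/(24\alpha m)$. ∎

### Appendix B.4. Proof of Theorem 4

Use the path of Appendix B.3. For a nonempty $B\subseteq\mathcal H$, let $\pi(\theta)=\bar Q(B)$ and $\nu_B(d\mu)=Q_\mu(B)\nu(d\mu)/\pi$. By (B.4), Lemma 1, and Fact 2,

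$$\frac{|\pi'|}{\pi}\le6\gamma+\tau|\mathbb E_{\nu_B}X-\mathbb E_\nu X|\le6\gamma+\sqrt{22\gamma\tau\,\mathrm{KL}(\nu_B\|\nu)}.\tag{B.5}$$

Mixing with $P$ preserves any DP guarantee.

*(a)* Since $|X|\le3$, the first inequality in (B.5) gives $|(\ln\pi)'|\le6\gamma+6\tau$. Integrate along the path.

*(b)* Since $d\nu_B/d\nu\le1/\pi$, we have $\mathrm{KL}(\nu_B\|\nu)\le\ln(1/\pi)$. For $0<\zeta\le1/e$,

$$\pi\sqrt{\ln(1/\pi)}\le(\pi+\zeta)\sqrt{\ln(1/\zeta)}.$$

This is clear for $\pi\ge\zeta$. For $\pi<\zeta$ it holds because the left side is increasing on $(0,1/e]$. Consequently, $\ln(\pi+\zeta)$ changes along the path by at most

$$\epsilon_\zeta=\frac{6\gamma+\sqrt{22\gamma\tau\ln(1/\zeta)}}m.$$

If $\Lambda=L$, take $B=\{h\}$ and $\zeta=\omega/((1-\omega)|\mathcal H|)$. The probability of $h$ under (3) is $(1-\omega)(\pi+\zeta)$, so the rule is $(\epsilon_\zeta,0)$-DP. In this case $\ln(1/\zeta)\le\ln(8N/\alpha)\le4L$.

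If $\Lambda<L$, take $\zeta=\delta/2$, so that $\ln(1/\zeta)\le2\Lambda$. For every $B$,

$$\bar Q_{a(d)}(B)\le e^{\epsilon_\zeta}\bar Q_{a(d')}(B)+(e^{\epsilon_\zeta}-1)\delta/2,$$

and the last term is at most $\delta$ when $\epsilon_\zeta\le1$. In both cases, substituting $\gamma\tau=32kL/\alpha^2$ proves (b).

*(c)* The tables on the path have entries in $[0,1]$, so $\mu\mapsto\ln Q_\mu(h)$ is $\gamma$-Lipschitz in $\|\cdot\|_1$. Since $\psi$ is concave and $-S$ is $\frac12$-strongly convex in that norm, the potential of $\nu$ is $\tau/(2\eta)$-strongly convex. Fact 3, applied on the relative interior of $\mathcal M$, gives $\mathrm{KL}(\nu_{\{h\}}\|\nu)\le\gamma^2\eta/\tau$. By (B.5), the rule is $(\epsilon,0)$-DP with $\epsilon=(6\gamma+\sqrt{22\gamma^3\eta})/m$.

*(d)* Let $t=\lceil8\ln k/\alpha^2\rceil$ and draw $t$ classifiers independently from a minimizer of $J_d$. By Hoeffding's maximal inequality, their uniform mixture has expected excess at most $2\sqrt{\ln k/(2t)}\le\alpha/2$. Some tuple in $\mathcal H^t$ therefore has excess at most $\alpha/2$.

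Score each tuple by the value of $J_d$ at its uniform mixture, which has sensitivity at most $3/m$. Apply Fact 4 with inverse temperature $2tL/\alpha$, and output a uniformly chosen entry of the selected tuple. By convexity this rule is $\alpha$-optimal, and it is $(12tL/(\alpha m),0)$-DP. ∎

### Appendix B.5. Proof of Theorem 5

For $T$ a power of $4$, let $H_T$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm T^{-1/2}$. Define

$$\Sigma=\{\sigma\in\{\pm1\}^T:\|H_T\sigma\|_\infty\le13\}.$$

We need two geometric lemmas. The first uses the binary rounding of [21].

**Lemma 2.** *If $\|z\|_\infty\le1$ and $\|H_Tz\|_\infty\le1$, then $z\in\operatorname{conv}\Sigma$.*

*Proof.* Dyadic points are dense in the set of such $z$, so assume $z\in2^{-p}\mathbb Z^T$. For $j=p,p-1,\dots,0$, consider the coordinates at which $2^j(z_i+1)$ is odd. Fact 5, with the other columns set to zero, gives a vector $\chi$ that is $\pm1$ on these coordinates and zero elsewhere, with $\|H_T\chi\|_\infty\le6$. Replace $z$ by $z\pm2^{-j}\chi$, using a fair random sign.

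Each step preserves the mean and stays in $[-1,1]^T$. The final vector lies in $\{\pm1\}^T$, and $H_Tz$ has moved by at most $6\sum_{j\ge0}2^{-j}=12$ in the maximum norm. ∎

**Lemma 3.** *Let $U_1=I,U_2,U_3,U_4$ be orthogonal $K\times K$ matrices, and let $\mathcal K=\{z:\max_i\|U_iz\|_\infty\le1\}$. For uniform $\xi\in\{\pm1\}^K$, we have $\mathbb E\max_{z\in\mathcal K}\langle z,\xi\rangle\ge K/12$.*

*Proof.* The map $z\mapsto(U_iz)_{i\le4}$ multiplies lengths by $2$, so Fact 6 gives $\operatorname{vol}\mathcal K\ge1$. Write $\phi(g)=\max_{z\in\mathcal K}\langle z,g\rangle$. We have $\operatorname{vol}B_2^K\le(2\pi e/K)^{K/2}$ and $\mathbb E\|G\|_2\ge\sqrt{2K/\pi}$. Fact 7 then gives $\mathbb E\phi(G)\ge K/(\pi\sqrt e)\ge0.19K$.

Let $G'$ be $G$ with each coordinate clipped to $[-2,2]$. Then $\mathbb E\phi(G-G')\le K\,\mathbb E(|G_1|-2)_+\le0.02K$. The function $(t_i)\mapsto\mathbb E\phi((t_i\xi_i)_i)$ is convex and even in each coordinate, so $\mathbb E\phi(G')\le2\,\mathbb E\phi(\xi)$. By subadditivity of $\phi$, we obtain $\mathbb E\phi(\xi)\ge0.085K\ge K/12$. ∎

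**Step 1: parameters.** The DP inequality implies total variation distance at most $\epsilon+\delta$. The instance in Appendix B.3 changes only inputs in group 1, and (2) gives $\delta\le L/(48\alpha m)$. That instance therefore forces $\epsilon\ge L/(48\alpha m)$, which proves the theorem whenever $\Psi(\kappa)=O(L)$.

This covers the case $\min\{10^{-8}\kappa/L,\Lambda/2\}<4^9$. Indeed, then either $\kappa=O(L)$ or $\Lambda=O(1)$. In the latter case $N$ or $m$ is bounded, and (2) gives $\Psi(\kappa)=O(1)$.

In the remaining case, let $r$ be the largest power of $4$ not exceeding $10^{-8}\kappa/L$. Let $T$ be the largest power of $4$ not exceeding $\min\{r,\Lambda/2\}$. Set

$$b=r/T,\qquad q=\lfloor L/(2T)\rfloor,\qquad K=qT^2b=qTr.$$

Then $T\ge4^9$, $L/4\le qT\le L/2$, $2K+1\le k$, and $\alpha\sqrt r\le10^{-4}$. Moreover,

$$qT^2\sqrt b=qT\sqrt{rT}=\Theta\big(\min\{\kappa,\sqrt{\kappa L\Lambda}\}\big),\tag{B.6}$$

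and this quantity is at most $\Psi(\kappa)\le\alpha m$. Define $c=\lceil96\alpha m/(qT\sqrt b)\rceil$ and $\rho=c\sqrt b/m$. It follows that

$$96\alpha\le\rho qT\le97\alpha,\qquad52\rho qT\sqrt r\le1,\qquad4cqr\le m.\tag{B.7}$$

**Step 2: the classifiers.** Identify $\mathbb R^K$ with $q$ copies of $\mathbb R^T\otimes\mathbb R^b\otimes\mathbb R^T$, indexed by a superscript $p\in[q]$. Each classifier carries some $\sigma=(\sigma^1,\dots,\sigma^q)\in\Sigma^q$ and two vectors $u_h,w_h\in\mathbb R^K$. There are two kinds.

- A *row classifier* $h=(t,l,\sigma)$, with $t\in[T]$ and $l\in[b]$, has $u_h^p=e_t\otimes H_be_l\otimes\sigma^p$ and $w_h=0$.
- A *column classifier* $h=(j,i,\sigma)$, with $j\in[b]$ and $i\in[T]$, has $w_h^p=\sigma^p\otimes e_j\otimes e_i$ and $u_h=0$.

There are at most $2r2^{qT}\le k\,2^{L/2}\le N$ classifiers. Their predictions are specified in Steps 3 and 4. Extra inputs that never occur in the data make them distinct as functions. A subscript $Q$ on a vector denotes its average over $h\sim Q$.

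**Step 3: the private group.** Consider inputs

$$(p,j,i,\chi,o)\in[q]\times[b]\times[T]\times\{\pm1\}^T\times\{\pm1\}.$$

At such an input, the row classifier $(t,l,\sigma)$ predicts $\chi_t\sqrt b\,(H_b)_{jl}\,\sigma_i^p$, and every column classifier predicts $o$.

The secret is a uniform $\xi\in\{\pm1\}^K$. For each $(p,j,i,o)$, group 1 has $c$ positive examples at $(p,j,i,\xi^p_{\cdot ji},o)$. Its other $m-2cqr$ positive examples sit at an input where every classifier predicts $-1$. The predictions of $h$ on the first $2cqr$ examples sum to $2c\sqrt b\,\langle u_h,\xi\rangle$. Hence

$$\widehat R_{d,1}(h)=1-\frac{cqr}m-\rho\langle u_h,\xi\rangle.\tag{B.8}$$

This rate is at least $1/2$, since $m-2cqr\ge m/2$.

**Step 4: the public groups.** Let $\Gamma_4=\operatorname{diag}(1,1,1,-1)$. The matrix $H_4\Gamma_4H_4=I-2(H_4e_4)(H_4e_4)^\top$ has entries $\pm1/2$. Taking tensor powers gives a diagonal sign matrix $\Gamma_b$ such that $H_b\Gamma_bH_b$ has entries $\pm b^{-1/2}$.

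Let $W$ be the orthogonal map that acts on each of the $q$ copies by $H_T\otimes H_b\Gamma_b\otimes H_T$. For row and column classifiers respectively,

$$(Wu_h)^p=H_Te_t\otimes H_b\Gamma_bH_be_l\otimes H_T\sigma^p,\qquad (Ww_h)^p=H_T\sigma^p\otimes H_b\Gamma_be_j\otimes H_Te_i.$$

All these entries have absolute value at most $13/\sqrt r$. Therefore

$$v_h=\frac{\sqrt r}{52}\,W(u_h-w_h)\in[-1/4,1/4]^K.$$

For each coordinate $g\in[K]$ and each sign, create a group with $m$ positive examples at fresh inputs. Let $h$ err on exactly $\lfloor m(1/4\pm v_{h,g})\rfloor$ of them. Duplicate one of these groups until there are $k$ groups in total, and add negative examples as in Appendix B.3. Only the inputs of group 1 depend on $\xi$.

The public groups have error rates at most $1/2$, so group 1 has the largest rate. Under $Q$, the smallest rate lies between $1/4-\|v_Q\|_\infty-1/m$ and $1/4-\|v_Q\|_\infty$. By (B.8), there is a constant $J_0$, independent of $Q$ and $\xi$, such that

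$$0\le J_d(Q)-\big(J_0-\rho\langle u_Q,\xi\rangle+\|v_Q\|_\infty\big)\le1/m.\tag{B.9}$$

By Cauchy–Schwarz and the orthogonality of $W$,

$$|\langle u_Q-w_Q,\xi\rangle|\le\sqrt K\,\|W(u_Q-w_Q)\|_2\le\frac{52K}{\sqrt r}\|v_Q\|_\infty=52qT\sqrt r\,\|v_Q\|_\infty.$$

Together with (B.7) and (B.9), this shows that every $Q$ satisfies

$$J_d(Q)\ge J_0-\rho\langle w_Q,\xi\rangle.\tag{B.10}$$

**Step 5: a good Gibbs classifier exists.** Define $\mathcal K$ as in Lemma 3, with the following maps acting on each copy:

$$U_2=H_T\otimes I\otimes I,\qquad U_3=I\otimes H_b\otimes I,\qquad U_4=I\otimes H_b\otimes H_T.$$

For $z\in\mathcal K$, Lemma 2 places every fiber $z^p_{\cdot ji}$ and every fiber $(U_3z)^p_{tl\cdot}$ in $\operatorname{conv}\Sigma$. We can therefore define a posterior $Q$ as follows.

- With probability $1/2$, draw a column classifier with $(j,i)$ uniform and each $\sigma^p$ of conditional mean $z^p_{\cdot ji}$.
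- Otherwise, draw a row classifier with $(t,l)$ uniform and each $\sigma^p$ of conditional mean $(U_3z)^p_{tl\cdot}$.

Since $U_3^2=I$, we get $u_Q=w_Q=z/(2r)$ and $v_Q=0$. Choose $z\in\mathcal K$ to maximize $\langle z,\xi\rangle$. Lemma 3 and (B.9) give

$$\mathbb E_\xi\min_QJ_d(Q)\le J_0-\frac{\rho qT}{24}+\frac1m.$$

Now let $h$ be the output of any $\alpha$-optimal rule. Using (B.10) and $\alpha+1/m\le2\alpha\le\rho qT/48$, we obtain

$$\mathbb E\langle w_h,\xi\rangle\ge qT/48.\tag{B.11}$$

**Step 6: privacy limits this correlation.** Let $\pi_{ji}$ be the probability, over $\xi$ and the rule, that $h$ is a column classifier with index $(j,i)$. Let $B_{pji}$ be the event that $h$ is such a classifier and $\langle\sigma^p,\xi^p_{\cdot ji}\rangle>T/100$.

Resampling the fiber $\xi^p_{\cdot ji}$ changes the inputs of at most $4c$ examples of group 1, counting twins. The output on the resampled dataset is independent of the original fiber and has the same marginal law as $h$. Group privacy (Fact 4) and Hoeffding's inequality therefore give

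$$\mathbb P(B_{pji})\le e^{4c\epsilon}\big(\pi_{ji}\,e^{-T/20000}+4c\delta\big).$$

We have $\sum_{j,i}\pi_{ji}\le1$ and $4cr\delta\le m\delta\le\sqrt\delta\le e^{-T}$. Thus

$$\mathbb E\langle w_h,\xi\rangle\le\frac{qT}{100}+T\sum_{p,j,i}\mathbb P(B_{pji})\le qT\Big(\frac1{100}+2e^{4c\epsilon-T/20000}\Big).$$

Comparing with (B.11) and using $T\ge4^9$, we find

$$4c\epsilon\ge\frac T{20000}-\ln200\ge\frac T{40000}.$$

Finally, (B.7) gives $c\le97\alpha m/(qT\sqrt b)$, so $\epsilon=\Omega\big(qT^2\sqrt b/(\alpha m)\big)$. By (B.6) and $qT^2\sqrt b\ge L/4$, this is $\Omega(\Psi(\kappa)/(\alpha m))$. ∎
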